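# ZONE CONSISTENCY, SUBDIFFERENTIALS WITH OPEN RANGE, AND LEGENDRE FUNCTIONS IN GENERAL BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bauschke, Borwein, and Combettes proved that Legendre functions on reflexive Banach spaces are zone consistent. We characterize zone consistency for proper lower semicontinuous convex functions on any real Banach space of dimension at least two. The domain may have empty interior: the zone consists of the quasi-interior points of subdifferentiability, Bregman distances are formed with subgradients, and constraint sets satisfy the usual core qualification. A function is zone consistent if and only if its subdifferential is injective, has open range, and contains no half-line in any of its values. It suffices to test hyperplanes. The criterion covers the Boltzmann–Shannon entropy on $L_1[0,1]$. For a function that is differentiable on the nonempty interior of its domain, zone consistency holds exactly when the function is Legendre and the space is reflexive. The proof rests on an extension of James's weak compactness theorem to subdifferentials with norm open range.

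*Keywords:* Bregman projection; entropy; James's theorem; Legendre function; quasi-interior; reflexivity; subdifferential; zone consistent.

Mathematics Subject Classification: Primary 52A41; Secondary 46B10, 46N10, 49J50, 90C25

## 1. Introduction

### 1.1. Zone consistency (in reflexive spaces)

A method of successive Bregman projections is well defined only if each projection exists, is unique, and lands at a point from which one can project again. Following Censor and Lent [10], this requirement is called *zone consistency*. Bauschke and Borwein [3] verified it for Legendre functions on Euclidean spaces. Bauschke, Borwein, and Combettes [4] extended the notion of a Legendre function to Banach spaces and proved the following [4, Corollary 7.9]:

> If $X$ is reflexive, $f$ is Legendre, $y\in\operatorname{int}\operatorname{dom}f$, and $C$ is a closed convex set meeting $\operatorname{int}\operatorname{dom}f$, then the Bregman projection of $y$ onto $C$ is a single point of $\operatorname{int}\operatorname{dom}f$.

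This leaves open whether reflexivity and the Legendre property are necessary. It also says nothing about functions whose domain has empty interior. The entropy on $L_1$ is such a function, and the inclusion of integral functions of this kind is posed as a challenge in [4, Remark 5.7].

### 1.2. Related work

Projections for integral functions have their own theory; see Csiszár [11], Borwein and Lewis [5, 6, 7], and Borwein and Yao [8]. Kostecki [16] treats nonreflexive spaces by embedding subsets of them nonlinearly into reflexive ones. Bregman distances formed with subgradients were studied by Kiwiel [15]. These works give sufficient conditions for projections to behave well. We know of no earlier characterization of zone consistency.

Our criterion is related to the *adequate* functions of Volle and Hiriart-Urruty [26], which characterize essential strict convexity in reflexive spaces. Outside such spaces we need a theorem of James type. Saint Raymond [24] showed that $f$ has weakly compact lower level sets when $\operatorname{ran}\partial f=X^*$; see [20] for the coercive case. Pérez-Aros and Thibault [21] obtained the corresponding result when $\operatorname{ran}\partial f$ contains a nonempty Mackey open set. Containing a norm open set is not enough (Remark 3.5). We show that *being* norm open is.

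### 1.3. Objective in this paper

*We determine exactly which convex functions are zone consistent, assuming neither reflexivity, nor differentiability, nor an interior point of the domain.*

### 1.4. Standing assumptions

Throughout, $X$ is a real Banach space and $f\colon X\to\,]-\infty,+\infty]$ is proper, convex, and lower semicontinuous.

### 1.5. Summary of the main results

The *zone* $Z$ of $f$ is the set of points of $\operatorname{dom}\partial f$ at which $\operatorname{dom}f$ has no nonzero normal. A closed convex set $C$ is *admissible* if $\bigcup_{\lambda>0}\lambda(\operatorname{dom}f-C)=X$. We call $f$ *zone consistent* if $Z\neq\emptyset$ and every Bregman projection of a point of $Z$ onto an admissible set, formed with any subgradient, is a single point of $Z$. If $f$ is differentiable on $\operatorname{int}\operatorname{dom}f\ne\emptyset$, this is precisely the property in Sec. 1.1.

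Suppose $\dim X\ge2$. We prove the following.

- (**characterization**) $f$ is zone consistent if and only if $\partial f$ is injective, has open range, and has no half-line in its values. Hyperplanes suffice to test the property (Theorem 5.2).
- (**converse**) If $f$ is differentiable on $\operatorname{int}\operatorname{dom}f\neq\emptyset$, then $f$ is zone consistent if and only if $X$ is reflexive and $f$ is Legendre (Corollary 5.3).
- (**spaces**) $X$ carries a zone consistent function if and only if it is weakly compactly generated (Corollary 5.5).
- (**open range theorem**) If $\operatorname{ran}\partial f$ is open, then $f-v$ has weakly compact lower level sets for every $v\in\operatorname{ran}\partial f$ (Theorem 3.3).

### 1.6. Organization of the paper

Section 2 lists the known results that we use. The open range theorem is proved in Sec. 3. In Sec. 4, we derive necessary conditions from projections onto hyperplanes. The two parts are combined in Sec. 5, and Sec. 6 contains examples.

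### 1.7. Notation

We follow [4]. Topological terms refer to the norm unless stated otherwise, differentiability is meant in the Gâteaux sense, and $B(v;r)$ is a closed ball. We regard $X$ as a subspace of $X^{**}$. Thus $\partial f^*$ takes values in $X^{**}$, and
$$\partial f^*(v)\cap X=(\partial f)^{-1}(v).$$
The operator $\partial f$ is *injective* if $\partial f(x)\cap\partial f(y)=\emptyset$ whenever $x\ne y$. We abbreviate
$$V=\operatorname{int}\operatorname{dom}f^*\qquad\text{and}\qquad\sigma(u)=\sup\langle u,\operatorname{dom}f\rangle\quad(u\in X^*).$$

As in [4], $f$ is *essentially smooth* if $\partial f$ is locally bounded and single-valued on its domain. It is *essentially strictly convex* if $(\partial f)^{-1}$ is locally bounded on its domain and $f$ is strictly convex on convex subsets of $\operatorname{dom}\partial f$. It is *Legendre* if both properties hold.

## 2. Facts

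### 2.1. Subgradients

In this subsection, $g$ is a proper lower semicontinuous convex function on a Banach space $Y$. We shall take $g=f$ or $g=f^*$.

**Fact 2.1.**

(i) The algebraic interior of $\operatorname{dom}g$ equals $\operatorname{int}\operatorname{dom}g$, and $g$ is continuous and subdifferentiable on this set.

(ii) The directional derivative $g'$ is finite and upper semicontinuous on $\operatorname{int}\operatorname{dom}g\times Y$.

(iii) If $x\in\operatorname{dom}\partial g$ and $y\in\operatorname{int}\operatorname{dom}g$, then $g'(x;y-x)=\max\langle\partial g(x),y-x\rangle$.

(iv) If $x\in\operatorname{dom}\partial g$, then the recession cone of $\partial g(x)$ is $N_{\operatorname{dom}g}(x)$.

**Proof.** For (i), see [27, Theorem 2.2.20] and [4, Fact 2.6]. For (ii)–(iv), see [4, Fact 2.5, Theorem 4.1, and Lemma 2.20]. □

**Fact 2.2 (Brøndsted–Rockafellar).** The set $\operatorname{ran}\partial g$ is dense in $\operatorname{dom}g^*$. In particular, it is nonempty.

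**Proof.** See [9]. □

**Fact 2.3.** The function $g$ is essentially smooth if and only if $\operatorname{dom}\partial g=\operatorname{int}\operatorname{dom}g\neq\emptyset$ and $\partial g$ is single-valued on this set. If $Y$ is reflexive, then $g$ is essentially strictly convex if and only if $g^*$ is essentially smooth.

**Proof.** See [4, Theorems 5.6 and 5.4]. □

**Fact 2.4 (Attouch–Brezis).** If $C\subseteq Y$ is closed and convex and $\bigcup_{\lambda>0}\lambda(\operatorname{dom}g-C)=Y$, then $\partial(g+\iota_C)=\partial g+N_C$.

**Proof.** See [2]. □

### 2.2. Biconjugates and level sets

**Fact 2.5.** The epigraph of $f^{**}$ is the weak\* closure of $\operatorname{epi}f$ in $X^{**}\times\mathbb R$.

**Proof.** Extend $f$ by $+\infty$ to $X^{**}$ and apply the biconjugation theorem [27, Sec. 2.3] to the dual pair $(X^{**},X^*)$. □

**Lemma 2.6.** *If $f-v$ has weakly compact lower level sets for some $v\in X^*$, then $\operatorname{dom}f^{**}\subseteq X$. Conversely, if $\operatorname{dom}f^{**}\subseteq X$, then $f-v$ has weakly compact lower level sets for every $v\in V$.*

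**Proof.** By Fact 2.5, each point of $\operatorname{dom}f^{**}$ lies in the weak\* closure of a lower level set of $f-v$. This gives the first assertion. If $v\in V$, then the lower level sets of $f-v$ are closed, convex, and bounded [4, Fact 3.1]. Their weak\* closures lie in $\operatorname{dom}f^{**}$, and the second assertion follows. □

### 2.3. Drops

**Fact 2.7 (Daneš).** Suppose $A$ is a closed set and $B$ is a closed ball in a Banach space, $\operatorname{dist}(A,B)>0$, and $a\in A$. Then there exists $w\in A\cap\operatorname{conv}(B\cup\{a\})$ such that $A\cap\operatorname{conv}(B\cup\{w\})=\{w\}$.

**Proof.** See [12]. □

## 3. Subdifferentials with Open Range

### 3.1. A local James inequality

The next lemma quantifies a result of Moors and White [18, Theorem 4.13], which corresponds to the case where the right side of (3.1) vanishes. Related estimates for norms occur in the work of Acosta and Ruiz Galán [1]. The proof adapts the method of James [14]: Step 2 is the subsequence device of Pryce [22], and Step 3 is the averaging argument behind Simons's inequality [25] (see also [19]).

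**Lemma 3.1.** *Suppose $r>0$, $B(v;r)\subseteq\operatorname{ran}\partial f$, and $f^*$ is bounded above on $B(v;r)$. Then, for every $x^{**}\in X^{**}$,*
$$\tfrac r3\operatorname{dist}(x^{**},X)\le f^{**}(x^{**})+f^*(v)-\langle x^{**},v\rangle.\tag{3.1}$$

**Proof.** Set $h=f-v+f^*(v)$ and $c=r/3$. Then $h\ge0$, and the right side of (3.1) is $\varepsilon=h^{**}(x^{**})$. On $rB_{X^*}$, the supremum defining $h^*$ is attained and is bounded above by some $\beta\in\mathbb R$. Hence $h\ge r\|\cdot\|-\beta$, and $h^*$ is continuous on the interior of $rB_{X^*}$. We may assume that $\varepsilon<+\infty$ and $x^{**}\notin X$. Fix $0<\theta<\operatorname{dist}(x^{**},X)$ and $\delta>0$. It suffices to prove that $c\theta\le\varepsilon+\delta$.

*Step 1: Two sequences.* Choose inductively $u_n\in B_{X^*}$ and $z_n\in X$ such that
$$\langle u_n,z_j\rangle=0\ \ (j<n),\qquad\langle x^{**},u_n\rangle>\theta,$$
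$$\langle u_k,z_n\rangle>\theta\ \ (k\le n),\qquad h(z_n)<\varepsilon+1/n.$$
The functional $u_n$ exists because the norm of $x^{**}$ on the annihilator of $E=\operatorname{span}\{z_j:j<n\}$ is $\operatorname{dist}(x^{**},E)>\theta$. The point $z_n$ exists by Fact 2.5 applied to $h$. The sequence $(z_n)$ is bounded, and
$$\liminf_n\langle u_k,z_n\rangle\ge\theta\ \text{ for each }k,\qquad\lim_k\langle u_k,z_n\rangle=0\ \text{ for each }n.\tag{3.2}$$
These properties persist when $(u_k)$ is replaced by a subsequence.

*Step 2: A subsequence.* For $m\in B_{X^*}$, put
$$p(m)=\sup_{x\in X}\Big(c\langle m,x\rangle-c\limsup_k\langle u_k,x\rangle-h(x)\Big).$$
Define $q(m)$ in the same way, with $\liminf$ in place of $\limsup$. Then $-\infty<p\le q\le\beta$. Passing to a subsequence of $(u_k)$ can only increase $p$ and decrease $q$.

Given $m$ and $\eta>0$, pick $x$ that attains the supremum in $q(m)$ to within $\eta$, and pass to a subsequence along which $\langle u_k,x\rangle$ converges to its lower limit. For this subsequence and all further ones, $q(m)\le p(m)+\eta$. By a diagonal argument, we may therefore assume that $p=q$ on a countable dense subset $M$ of the closed convex hull of the original sequence.

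Let $K_n=\operatorname{cl}\operatorname{conv}\{u_k:k\ge n\}$. Let $L$ be the set of all $w\in X^*$ such that
$$\liminf_k\langle u_k,x\rangle\le\langle w,x\rangle\le\limsup_k\langle u_k,x\rangle\quad\text{for every }x\in X.$$
Then $L\subseteq B_{X^*}$. Moreover, $L$ contains every weak\* cluster point of every sequence $(t_n)$ with $t_n\in K_n$, so $L\ne\emptyset$. For $w\in L$, we have $p(m)\le h^*(c(m-w))\le q(m)$. Hence
$$P(m)=h^*(c(m-w))$$
does not depend on $w\in L$ when $m\in M$. By continuity, the same is true for all $m\in K_1$. The function $P$ is bounded on $K_1$.

*Step 3: Averaging.* Put $s_0=0$. Choose inductively $g_n\in K_n$ such that
$$P(s_{n-1}+2^{1-n}g_n)\le\inf_{g\in K_n}P(s_{n-1}+2^{1-n}g)+2^{1-2n}\delta,\tag{3.3}$$
and set $s_n=s_{n-1}+2^{-n}g_n$. All arguments of $P$ in (3.3) lie in $K_1$. Define
$$t_n=\sum_{k\ge n}2^{n-1-k}g_k\in K_n\qquad\text{and}\qquad u=t_1.$$
Then $u=s_{n-1}+2^{1-n}t_n$ and $g_n-t_n=t_n-t_{n+1}$.

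Let $w\in L$ be a weak\* cluster point of $(t_n)$. Since $\|c(u-w)\|<r$, there exists $x\in X$ with $P(u)=c\langle u-w,x\rangle-h(x)$. Using the definition of $h^*$, and then (3.3) with $g=t_n$, we obtain
$$P(u)+2^{1-n}c\langle g_n-t_n,x\rangle\le P(s_{n-1}+2^{1-n}g_n)\le P(u)+2^{1-2n}\delta.$$
Thus $c\langle t_n-t_{n+1},x\rangle\le2^{-n}\delta$. Summing gives $c\langle u-t_n,x\rangle\le\delta$ for all $n$, whence $c\langle u-w,x\rangle\le\delta$. As $h\ge0$, we conclude that $P(u)\le\delta$.

On the other hand, (3.2) shows that $\langle w,z_n\rangle=0$ for all $n$. Since $u\in K_1$ and $(z_n)$ is bounded, it also shows that $\liminf_n\langle u,z_n\rangle\ge\theta$. Therefore
$$\delta\ge P(u)\ge\liminf_n\big(c\langle u-w,z_n\rangle-h(z_n)\big)\ge c\theta-\varepsilon.\qquad\square$$

### 3.2. The open range theorem

Because (3.1) is linear in $r$, it can be used on balls that shrink to a point on the boundary of the range.

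**Lemma 3.2.** *Suppose $f^*$ is bounded above on $B=B(v;r)$, where $r>0$. Suppose $w\in\operatorname{dom}\partial f^*$ and*
$$(1-\tau)w+\tau B\subseteq\operatorname{ran}\partial f\quad\text{for every }\tau\in\,]0,1].$$
*Then $w\in\operatorname{ran}\partial f$.*

**Proof.** Since $v\in V$, Fact 2.1(iii) yields $x^{**}\in\partial f^*(w)$ with $\langle x^{**},v-w\rangle=(f^*)'(w;v-w)$. Set $w_\tau=w+\tau(v-w)$. By convexity, $f^*$ is bounded above on $B(w_\tau;\tau r)=(1-\tau)w+\tau B$. Apply Lemma 3.1 to this ball, and use $f^{**}(x^{**})=\langle x^{**},w\rangle-f^*(w)$. This gives
$$\frac{\tau r}3\operatorname{dist}(x^{**},X)\le f^*(w_\tau)-f^*(w)-\tau(f^*)'(w;v-w).$$
Divide by $\tau$ and let $\tau\to0^+$. We get $x^{**}\in X$, and so $w\in\partial f(x^{**})$. □

**Theorem 3.3 (Open Range).** *The following are equivalent.*

(i) *$\operatorname{ran}\partial f$ is open.*

(ii) *$\operatorname{dom}\partial f^*=V$ and $\operatorname{dom}f^{**}\subseteq X$.*

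*In this case, $\operatorname{ran}\partial f=V$, and $f-v$ has weakly compact lower level sets for every $v\in V$. If in addition $\operatorname{int}\operatorname{dom}f\neq\emptyset$, then $X$ is reflexive.*

**Proof.** Write $R=\operatorname{ran}\partial f$.

(ii)⇒(i): The values of $\partial f^*$ lie in $\operatorname{dom}f^{**}\subseteq X$. Hence $R=\operatorname{dom}\partial f^*=V$.

(i)⇒(ii): We have $\emptyset\ne R\subseteq V\subseteq\operatorname{dom}\partial f^*$. Choose $v$ and $r>0$ such that $B(v;2r)\subseteq R$ and $f^*$ is bounded above on $B=B(v;r)$.

Assume that there exists $a\in V\setminus R$. Fact 2.7, applied with $A=X^*\setminus R$, provides $w\in V\setminus R$ such that all other points of $\operatorname{conv}(B\cup\{w\})$ lie in $R$. Lemma 3.2 then gives $w\in R$, a contradiction. Thus $R=V$.

Now let $w\in\operatorname{dom}\partial f^*$. For $0<\tau\le1$, convexity of $\operatorname{dom}f^*$ gives $(1-\tau)w+\tau B\subseteq V=R$. So $w\in R$, again by Lemma 3.2. Hence $\operatorname{dom}\partial f^*=V$.

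Lemma 3.1 applies at each point of $V$, with a sufficiently small radius. It shows that $\operatorname{ran}\partial f^*\subseteq X$. By Fact 2.2, $\operatorname{ran}\partial f^*$ is dense in $\operatorname{dom}f^{**}$. Since $X$ is closed in $X^{**}$, (ii) follows.

The assertion on level sets comes from Lemma 2.6. If $\operatorname{int}\operatorname{dom}f\ne\emptyset$, then one of these weakly compact sets contains a ball, so $X$ is reflexive. □

**Corollary 3.4 (Duality).** *The operator $\partial f$ is injective with open range if and only if $f^*$ is essentially smooth and $f-v$ has weakly compact lower level sets for some $v\in X^*$.*

**Proof.** By Theorem 3.3, Lemma 2.6, and Fact 2.3, either condition implies that $\operatorname{dom}\partial f^*=V\ne\emptyset$ and $\operatorname{dom}f^{**}\subseteq X$. When these hold, $\operatorname{ran}\partial f$ is open, $f-v$ has weakly compact lower level sets for $v\in V$, and $\partial f^*=(\partial f)^{-1}$. Both conditions then say that $\partial f^*$ is single-valued on $V$. □

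**Remark 3.5.** (i) For $f=\|\cdot\|$, the set $\operatorname{ran}\partial f$ contains the open unit ball of $X^*$, whether or not $X$ is reflexive. So "open" cannot be weakened to "having nonempty interior" in Theorem 3.3.

(ii) By [4, Theorem 5.10], the gradient of a Legendre function on a reflexive space maps $\operatorname{int}\operatorname{dom}f$ onto $V$. Theorem 3.3 shows that this fails for *every* Legendre function on a nonreflexive space.

## 4. Minimization over Hyperplanes

**Definition 4.1.** The *quasi-interior* of $\operatorname{dom}f$ (cf. [6]) and the *zone* of $f$ are
$$Q=\{x\in\operatorname{dom}f:N_{\operatorname{dom}f}(x)=\{0\}\}\qquad\text{and}\qquad Z=Q\cap\operatorname{dom}\partial f.$$
A closed convex set $C\subseteq X$ is *admissible* if $\bigcup_{\lambda>0}\lambda(\operatorname{dom}f-C)=X$.

**Lemma 4.2.**

(i) *If $\operatorname{int}\operatorname{dom}f\ne\emptyset$, then $Z=Q=\operatorname{int}\operatorname{dom}f$, and a closed convex set is admissible if and only if it meets $\operatorname{int}\operatorname{dom}f$.*

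(ii) *For $u\in X^*\setminus\{0\}$, the hyperplane $\{x:\langle u,x\rangle=t\}$ is admissible if and only if $t\in\operatorname{int}\langle u,\operatorname{dom}f\rangle$.*

(iii) *Suppose $A\colon X\to\mathbb R^n$ is continuous and linear, and $K\subseteq\mathbb R^n$ is closed and convex. If $C=A^{-1}(K)$ meets $Q$, then $C$ is admissible.*

**Proof.** (i) follows from the separation theorem and Fact 2.1(i).

(ii): If $H$ is the hyperplane, then $\operatorname{dom}f-H=u^{-1}(\langle u,\operatorname{dom}f\rangle-t)$.

(iii): Let $z\in C\cap Q$. The convex cone generated by $\operatorname{dom}f-z$ is dense in $X$. Its image under $A$ is a dense convex subset of the finite-dimensional space $A(X)$, and hence equals $A(X)$. It remains to note that $\operatorname{dom}f-C\supseteq\operatorname{dom}f-z+\ker A$. □

**Theorem 4.3.** *Suppose $\dim X\ge2$ and $Z\ne\emptyset$. Suppose that, for every $v\in\partial f(Z)$ and every admissible hyperplane $H$, the function $f-v$ has exactly one minimizer over $H$, and that this minimizer lies in $Z$. Then $\partial f$ is injective, $\operatorname{ran}\partial f=V$, and $\operatorname{dom}\partial f=Z$.*

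**Proof.** Set $R=\partial f(Z)$.

*Step 1: Each $v\in R$ has only one preimage under $\partial f$.* Let $v\in\partial f(y)\cap\partial f(x)$ with $y\in Z$. Since $\dim X\ge2$, some closed hyperplane contains $x$ and $y$. It is admissible by Lemma 4.2(iii), and both points minimize $f-v$ over it. Hence $x=y$.

*Step 2: $R$ is convex and $R\subseteq V$.* Fix $v\in R$ and $u\in X^*\setminus\{0\}$. Let $y\in Z$ be the preimage of $v$. The open interval $I=\operatorname{int}\langle u,\operatorname{dom}f\rangle$ contains $\langle u,Q\rangle$, and $\sup I=\sigma(u)$. Define
$$\varphi(t)=\inf\{f(x)-\langle v,x\rangle:\langle u,x\rangle=t\}\qquad(t\in\mathbb R).$$
This function is convex, bounded below, and finite on $I$. For $x\in X$, $s\in\mathbb R$, and $t=\langle u,x\rangle$, we have
$$v+su\in\partial f(x)\iff f(x)-\langle v,x\rangle=\varphi(t)\ \text{ and }\ s\in\partial\varphi(t).\tag{4.1}$$
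Let $J=\bigcup_{t\in I}\partial\varphi(t)$. By hypothesis, the infimum $\varphi(t)$ is attained in $Z$ for each $t\in I$. So (4.1) gives
$$v+su\in R\iff s\in J.\tag{4.2}$$
The set $J$ is an interval, being the range of the subdifferential of a convex function on an open interval. It contains $0$, because $0\in\partial\varphi(\langle u,y\rangle)$. By (4.1) and Step 1, the nonempty sets $\partial\varphi(t)$, $t\in I$, are pairwise disjoint. By monotonicity, $J$ therefore has no largest and no smallest element, so $J$ is open.

As $v$ and $u$ are arbitrary, (4.2) shows that $R$ is convex and equal to its algebraic interior. Since $R\subseteq\operatorname{dom}f^*$, Fact 2.1(i) yields $R\subseteq V$.

*Step 3: $R$ is open.* Let $v\in R$ and $w\in V\setminus\{v\}$. We claim that
$$w\in R\ \Longrightarrow\ (f^*)'(w;w-v)<\sigma(w-v),\tag{4.3}$$
$$w\notin R\ \Longrightarrow\ \langle x^{**},w-v\rangle=\sigma(w-v)\ \text{ for all }x^{**}\in\partial f^*(w).\tag{4.4}$$
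Use the notation of Step 2 with $u=w-v$, and put $\psi(s)=f^*(v+su)$. Then $\psi=\varphi^*$, so $s\in\partial\varphi(t)$ implies $t\in\partial\psi(s)$.

If $w\in R$, then $1\in J$, and $J$ contains some $s>1$. Choose $t\in I$ with $s\in\partial\varphi(t)$. Then $\psi'_+(1)\le t<\sigma(u)$, which is (4.3).

If $w\notin R$, then $J\subseteq\,]-\infty,1[$. So each $t\in I$ belongs to $\partial\psi(s)$ for some $s<1$. Let $x^{**}\in\partial f^*(w)$. Since $\langle x^{**},u\rangle\in\partial\psi(1)$, monotonicity gives $\langle x^{**},u\rangle\ge\sup I=\sigma(u)$. The reverse inequality holds because $\psi(1+\tau)\le\psi(1)+\tau\sigma(u)$ for $\tau>0$. This proves (4.4).

Since $f^*$ is subdifferentiable on $V$, it follows that
$$R\setminus\{v\}=\{w\in V\setminus\{v\}:(f^*)'(w;w-v)<\sigma(w-v)\}.$$
This set is open, by Fact 2.1(ii) and the lower semicontinuity of $\sigma$. As $v\in R$ is arbitrary and $R$ has more than one point, $R$ is open.

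*Step 4: $R=V$.* Assume otherwise, and fix $v\in R$. Moving from $v$ toward a point of $V\setminus R$, we find $d\ne0$ such that $[v,v+d[\,\subseteq R$ and $v+d\in V\setminus R$. Choose $e\in X^*$ linearly independent of $d$, and $\eta>0$ such that $v+se\in R$ for $|s|<\eta$. The function
$$\gamma(s)=\sup\{t:v+se+td\in R\}\qquad(|s|<\eta)$$
is positive and concave, with $\gamma(0)=1$. Hence it is finite, continuous, and differentiable outside a countable set. Choose a point of differentiability $s$ so close to $0$ that
$$w=v+se+\gamma(s)d\in V.$$
Since $R$ is open, $w\notin R$. Set $e_1=e+\gamma'(s)d\ne0$. For $\lambda>0$ and either choice of sign,
$$w-\tau(\pm e_1+\lambda d)=v+(s\mp\tau)e+\big(\gamma(s)\mp\tau\gamma'(s)-\tau\lambda\big)d.$$
For small $\tau>0$, the coefficient of $d$ lies strictly between $0$ and $\gamma(s\mp\tau)$, so this point belongs to $R$. Fix $x^{**}\in\partial f^*(w)$ and apply (4.4) with this point in place of $v$. We obtain
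$$\sigma(\pm e_1+\lambda d)=\langle x^{**},\pm e_1+\lambda d\rangle.$$
Let $\lambda\to0^+$. Lower semicontinuity gives $\sigma(e_1)+\sigma(-e_1)\le0$. Thus the nonzero functional $e_1$ is constant on $\operatorname{dom}f$, which contradicts $Q\ne\emptyset$.

*Step 5: $\operatorname{ran}\partial f=R$.* Assume that $w\in\partial f(z)\setminus R$ for some $z\in X$. Fix $v\in R$, and use the notation of Step 2 with $u=w-v$. Put $t=\langle u,z\rangle$. By (4.1), $1\in\partial\varphi(t)$, and by (4.2), $t\notin I$. Since $0\in\partial\varphi(\langle u,y\rangle)$, monotonicity gives $t\ge\langle u,y\rangle\in I$. Hence $t=\sigma(u)$, that is, $u\in N_{\operatorname{dom}f}(z)$. By Fact 2.1(iv), $w+u\in\partial f(z)\subseteq\operatorname{dom}f^*$. But $v\in V$, and so
$$w=\tfrac12v+\tfrac12(w+u)\in V=R,$$
a contradiction.

Thus $\operatorname{ran}\partial f=R=V$. Step 1 now shows that $\partial f$ is injective and that $\operatorname{dom}\partial f=Z$. □

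## 5. Zone Consistent Functions

**Definition 5.1.** Let $y\in\operatorname{dom}\partial f$ and $v\in\partial f(y)$. The associated *Bregman distance* and *Bregman projection* onto a set $C$ are
$$D^v(x,y)=f(x)-f(y)-\langle v,x-y\rangle,\qquad P^v_Cy=\operatorname*{argmin}_{x\in C}D^v(x,y).$$
The function $f$ is *zone consistent* if $Z\ne\emptyset$ and $P_C^vy$ is a singleton contained in $Z$ whenever $y\in Z$, $v\in\partial f(y)$, and $C$ is admissible.

At interior points of nondifferentiability, [4, Definition 7.1] takes the maximum of $D^v$ over $v\in\partial f(y)$, whereas we treat each subgradient separately. The two conventions agree at points of differentiability, and hence for all Legendre functions.

**Theorem 5.2 (Zone Consistency).** *Suppose $\dim X\ge2$. Then the following are equivalent.*

(i) *$f$ is zone consistent.*

(ii) *$Z\ne\emptyset$, and $P_H^vy$ is a singleton contained in $Z$ whenever $y\in Z$, $v\in\partial f(y)$, and $H$ is an admissible hyperplane.*

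(iii) *$\partial f$ is injective, $\operatorname{ran}\partial f$ is open, and no set $\partial f(x)$ contains a half-line.*

(iv) *$f^*$ is essentially smooth, $f-v$ has weakly compact lower level sets for some $v\in X^*$, and $\operatorname{dom}\partial f\subseteq Q$.*

**Proof.** By Fact 2.1(iv), the last condition in (iii) means that $\operatorname{dom}\partial f\subseteq Q$, that is, $\operatorname{dom}\partial f=Z$. Note also that $D^v(\cdot,y)$ and $f-v$ differ by a constant.

(i)⇒(ii): This is immediate.

(ii)⇒(iii): Theorem 4.3.

(iii)⇔(iv): Corollary 3.4.

(iii)⇒(i): We have $Z=\operatorname{dom}\partial f\neq\emptyset$. Let $y\in Z$ and $v\in\partial f(y)$, and let $C$ be admissible. Then $C$ is weakly closed and meets $\operatorname{dom}f$. By Theorem 3.3, $f-v$ has weakly compact lower level sets. Hence it has a minimizer $x$ over $C$.

Fact 2.4 yields $w\in\partial f(x)$ such that $v-w\in N_C(x)$. In particular, $x\in\operatorname{dom}\partial f=Z$. If $x'$ is another minimizer, then
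$$f(x')-f(x)=\langle v,x'-x\rangle\le\langle w,x'-x\rangle\le f(x')-f(x).$$
Equality holds throughout, so $w\in\partial f(x')$. Injectivity gives $x'=x$. □

We now recover [4, Corollary 7.9] together with its converse.

**Corollary 5.3 (The Legendre Case).** *Suppose $\dim X\ge2$ and $\operatorname{int}\operatorname{dom}f\ne\emptyset$.*

(i) *$f$ is zone consistent if and only if $X$ is reflexive, $f$ is essentially strictly convex, and $\operatorname{dom}\partial f=\operatorname{int}\operatorname{dom}f$.*

(ii) *If $f$ is differentiable on $\operatorname{int}\operatorname{dom}f$, then $f$ is zone consistent if and only if $X$ is reflexive and $f$ is Legendre.*

**Proof.** (i): By Theorems 5.2 and 3.3, zone consistency forces reflexivity. So assume that $X$ is reflexive. By Fact 2.3, $f$ is essentially strictly convex exactly when $f^*$ is essentially smooth. In that case $V\ne\emptyset$, and the level set condition in Theorem 5.2(iv) holds by Lemma 2.6. Finally, $Q=\operatorname{int}\operatorname{dom}f\subseteq\operatorname{dom}\partial f$.

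(ii): By Fact 2.3, such an $f$ is essentially smooth if and only if $\operatorname{dom}\partial f=\operatorname{int}\operatorname{dom}f$. Now apply (i). □

**Remark 5.4.** Legendre functions exist on nonreflexive spaces such as $\ell_1$ [4, Example 6.7]. None of them is zone consistent: by Theorem 5.2, each one fails on some hyperplane meeting the interior of its domain. If $\operatorname{dom}f=X$, this also follows from James's theorem, applied to a lower level set of the Bregman distance. That argument breaks down for a general domain, since a hyperplane supporting the level set may miss the zone.

**Corollary 5.5.** *Suppose $\dim X\ge2$. Then $X$ carries a zone consistent function if and only if $X$ is weakly compactly generated. It carries one whose domain has nonempty interior if and only if $X$ is reflexive.*

**Proof.** Let $f$ be zone consistent, $y\in Z$, and $v\in\partial f(y)$. The set $K=\{x:D^v(x,y)\le1\}$ is weakly compact, by Theorems 5.2 and 3.3. If $x\in\operatorname{dom}f$, then $y+\tau(x-y)\in K$ for small $\tau>0$. So the span of $K$ contains $\operatorname{dom}f$, and it is dense because $y\in Q$.

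Conversely, suppose $X$ is weakly compactly generated. By [13], there exist a reflexive space $Y$ and an injective bounded linear operator $T\colon Y\to X$ with dense range. By [17], we may assume that the norm of $Y$ is rotund. Define $f(Ty)=\frac12\|y\|^2$ for $y\in Y$, and $f=+\infty$ outside $T(Y)$. Then $f$ is convex with weakly compact lower level sets, and hence lower semicontinuous. For each $v\in X^*$, the function $\frac12\|\cdot\|^2-T^*v$ has exactly one minimizer on $Y$. Thus $\partial f$ is injective with range $X^*$. Since $\operatorname{dom}f$ is a dense subspace, $Q=\operatorname{dom}f$. So Theorem 5.2(iii) holds.

For the last assertion, use Corollary 5.3 in one direction, and take $T=\operatorname{Id}$ in the other. □

## 6. Examples

**Example 6.1 (Convex Integral Functions).** Let $\chi\colon\mathbb R\to\,]-\infty,+\infty]$ be proper, convex, and lower semicontinuous. On $X=L_1[0,1]$, set $I_\chi(x)=\int_0^1\chi(x(s))\,ds$. *Then $I_\chi$ is zone consistent if and only if $\chi$ is supercoercive and strictly convex on its domain, and $\operatorname{dom}\partial\chi$ is open.*

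**Proof.** By [23] (see also [4, Remark 5.7]), $I_\chi$ is proper, convex, and lower semicontinuous. Moreover, $v\in\partial I_\chi(x)$ if and only if $v\in L_\infty[0,1]$ and $v(s)\in\partial\chi(x(s))$ almost everywhere.

Suppose the three conditions hold. Then $\chi^*$ is finite and continuously differentiable on $\mathbb R$. So each $v\in L_\infty[0,1]$ has exactly one preimage, namely $(\chi^*)'\circ v$. Since every set $\partial\chi(r)$ is bounded, no value of $\partial I_\chi$ contains a half-line. Thus Theorem 5.2(iii) holds.

Conversely, suppose $I_\chi$ is zone consistent. Testing Theorem 5.2(iii) on constant functions shows that $\partial\chi$ is injective and has bounded values. Hence $\chi$ is strictly convex on its domain and $\operatorname{dom}\partial\chi=\operatorname{int}\operatorname{dom}\chi$. Pick $a\in\operatorname{dom}\partial\chi$ and $\alpha\in\partial\chi(a)$. If $\chi$ is not supercoercive, then there exist $\kappa\in\mathbb R$ and a choice of sign such that $\chi(a\pm r)\le\chi(a)+\kappa r$ for all $r\ge0$. The functions $a\pm n1_{[0,1/n]}$ then lie in one lower level set of $I_\chi-\alpha$. They are not uniformly integrable, so this set is not weakly compact. This contradicts Theorem 3.3. □

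In particular, the Boltzmann–Shannon entropy, given by $\chi(r)=r\ln r-r$ for $r\ge0$ and $\chi(r)=+\infty$ for $r<0$, is zone consistent with zone
$$Z=\{x:x>0\text{ a.e. and }\ln x\in L_\infty[0,1]\},$$
although its domain has empty interior. By Lemma 4.2(iii), this covers finitely many moment constraints, as in the classical results of [5, 11].

**Example 6.2 (Meeting the Zone Is Not Enough).** When the domain has empty interior, admissibility cannot be replaced by the condition $C\cap Z\ne\emptyset$. Let $f$ be the Boltzmann–Shannon entropy, and let $y\equiv1$, so that $\partial f(y)=\{0\}$. Take $x_0\equiv2\in Z$, $x_1(s)=-\ln s$, and $C=[x_0,x_1]\subseteq\operatorname{dom}f$. By monotone convergence,
$$f'(x_0;x_1-x_0)=\ln2\int_0^1(x_1(s)-2)\,ds=-\ln2<0.$$
So the projection of $y$ onto $C$ is not $x_0$. All other points of $C$ are unbounded functions, and therefore lie outside $Z$.

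**Example 6.3 (Zone Consistent $\not\Rightarrow$ Legendre).** Let $X$ be a Hilbert space with $\dim X\ge2$, and let $e\ne0$. Define
$$f(x)=|\langle e,x\rangle|-\sqrt{1-\|x\|^2}\quad\text{if }\|x\|\le1,\qquad f(x)=+\infty\quad\text{otherwise}.$$
Then $f$ is strictly convex on its domain, $\operatorname{ran}\partial f=X^*$, and $\operatorname{dom}\partial f$ is the open unit ball. By Theorem 5.2, $f$ is zone consistent. It is not differentiable at $0$, so the differentiability assumption in Corollary 5.3(ii) is needed.

**Example 6.4 (Dimension One).** On $X=\mathbb R$, let $f=\frac12|\cdot|^2+\iota_{[-1,1]}$. Then $Z=\,]-1,1[$. If $y\in Z$ and $C$ is a closed interval meeting $Z$, then the Bregman projection of $y$ onto $C$ is the nearest point of $C$, which lies in $Z$. Thus $f$ is zone consistent, although $\partial f(1)=[1,+\infty[$. The assumption $\dim X\ge2$ in Theorem 5.2 cannot be dropped.

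## References

[1] M. D. Acosta and M. Ruiz Galán, *New characterizations of the reflexivity in terms of the set of norm attaining functionals*, Canad. Math. Bull. **41** (1998) 279–289.

[2] H. Attouch and H. Brezis, *Duality for the sum of convex functions in general Banach spaces*, in *Aspects of Mathematics and its Applications*, North-Holland, Amsterdam (1986), pp. 125–133.

[3] H. H. Bauschke and J. M. Borwein, *Legendre functions and the method of random Bregman projections*, J. Convex Anal. **4** (1997) 27–67.

[4] H. H. Bauschke, J. M. Borwein and P. L. Combettes, *Essential smoothness, essential strict convexity, and Legendre functions in Banach spaces*, Commun. Contemp. Math. **3** (2001) 615–647.

[5] J. M. Borwein and A. S. Lewis, *Duality relationships for entropy-like minimization problems*, SIAM J. Control Optim. **29** (1991) 325–338.

[6] J. M. Borwein and A. S. Lewis, *Partially finite convex programming, Part I: Quasi relative interiors and duality theory*, Math. Programming **57** (1992) 15–48.

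[7] J. M. Borwein and A. S. Lewis, *Strong rotundity and optimization*, SIAM J. Optim. **4** (1994) 146–158.

[8] J. M. Borwein and L. Yao, *Legendre-type integrands and convex integral functions*, J. Convex Anal. **21** (2014) 261–288.

[9] A. Brøndsted and R. T. Rockafellar, *On the subdifferentiability of convex functions*, Proc. Amer. Math. Soc. **16** (1965) 605–611.

[10] Y. Censor and A. Lent, *An iterative row-action method for interval convex programming*, J. Optim. Theory Appl. **34** (1981) 321–353.

[11] I. Csiszár, *I-divergence geometry of probability distributions and minimization problems*, Ann. Probab. **3** (1975) 146–158.

[12] J. Daneš, *A geometric theorem useful in nonlinear functional analysis*, Boll. Un. Mat. Ital. **6** (1972) 369–375.

[13] W. J. Davis, T. Figiel, W. B. Johnson and A. Pełczyński, *Factoring weakly compact operators*, J. Funct. Anal. **17** (1974) 311–327.

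[14] R. C. James, *Weakly compact sets*, Trans. Amer. Math. Soc. **113** (1964) 129–140.

[15] K. C. Kiwiel, *Proximal minimization methods with generalized Bregman functions*, SIAM J. Control Optim. **35** (1997) 1142–1168.

[16] R. P. Kostecki, *Generalised Brègman relative entropies: a brief introduction*, arXiv:2306.02412.

[17] J. Lindenstrauss, *On nonseparable reflexive Banach spaces*, Bull. Amer. Math. Soc. **72** (1966) 967–970.

[18] W. B. Moors and S. White, *James' weak compactness theorem: an exposition*, arXiv:1705.06406.

[19] E. Oja, *A proof of the Simons inequality*, Acta Comment. Univ. Tartu. Math. **2** (1998) 27–28.

[20] J. Orihuela and M. Ruiz Galán, *A coercive James's weak compactness theorem and nonlinear variational problems*, Nonlinear Anal. **75** (2012) 598–611.

[21] P. Pérez-Aros and L. Thibault, *Weak compactness of sublevel sets in complete locally convex spaces*, J. Convex Anal. **26** (2019) 739–751.

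[22] J. D. Pryce, *Weak compactness in locally convex spaces*, Proc. Amer. Math. Soc. **17** (1966) 148–155.

[23] R. T. Rockafellar, *Conjugate Duality and Optimization*, SIAM, Philadelphia (1974).

[24] J. Saint Raymond, *Weak compactness and variational characterization of the convexity*, Mediterr. J. Math. **10** (2013) 927–940.

[25] S. Simons, *A convergence theorem with boundary*, Pacific J. Math. **40** (1972) 703–708.

[26] M. Volle and J.-B. Hiriart-Urruty, *A characterization of essentially strictly convex functions on reflexive Banach spaces*, Nonlinear Anal. **75** (2012) 1617–1622.

[27] C. Zălinescu, *Convex Analysis in General Vector Spaces*, World Scientific, River Edge, NJ (2002).
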